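# Feature selection with magnitude pruning: global margins and winning tickets in two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves that magnitude pruning makes gradient descent on wide two-layer ReLU networks compete with the globally maximal margin $\gamma_{\rm gl}$, on all separable data and in polynomially many steps. Both layers are trained with a common step size, the outer weights have their usual Gaussian initialization, and no noise or regularization is added. The first result concerns logistic SGD which deletes a fixed fraction of the smallest outer weights after each step: it reaches test error $\epsilon$ in $\widetilde O(d/(\gamma_{\rm gl}^2\epsilon))$ steps. If the inner layer is also pruned at initialization, it learns 2-sparse parity to any fixed error with polynomial width and $O(\ln d)$ samples, whereas unpruned networks of every width can need $\Omega(d)$. The second result concerns iterative magnitude pruning with rewinding, the procedure behind the lottery ticket hypothesis. With short rounds and logits averaged over the surviving nodes, it returns a subnetwork of polynomial size whose *untrained* margin is at least $\gamma_{\rm gl}-\epsilon$, and retraining preserves this bound forever. For general data the initial width is exponential, which no method of selecting nodes can avoid. The proofs show that the Gaussian tail turns deletion into exponential reweighting, and they need no dual convergence assumption.

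## 1 Introduction

The subject of this work is the simplest rule for shrinking a network: delete the nodes whose outer weights are smallest. The goal is to show that, interleaved with gradient descent, this rule finds features as good as those of the best two-layer network of any width.

The starting point is the proposal of Telgarsky (2022) that a wide network can surpass its tangent kernel by *selecting* features present at initialization. That paper proves that gradient flow (GF) at exponential width eventually attains a constant fraction of $\gamma_{\rm gl}$, provided the inner weights are forbidden to rotate, and it asks whether the prohibition can be lifted. The difficulty is that useful nodes are exponentially rare, so they must grow by an exponential factor, and the gradients which make them grow also turn them.

A second account of selection comes from experiments. Frankle and Carbin (2019) found that *iterative magnitude pruning* (IMP), which repeatedly trains, prunes, and rewinds to initialization, isolates small subnetworks that train well alone. Zhou et al. (2019) found that such *winning tickets* can predict better than chance before any training. To the author's knowledge, no distribution-free guarantee for IMP on a nonlinear network has appeared.

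These two accounts complement each other. Pruning can amplify a rare node by deleting the others, so no weight needs to move far. However, deletion is permanent, and a feature which looks useless now may be needed later. The observation behind this work is that random initial magnitudes remove this danger. Every feature is carried by many nodes, and a few of them start with outer weights large enough to outlast a period of disuse. Quantitatively, a small additive change to a feature's outer weights *multiplies* its number of survivors.

The contributions are as follows.

1. **Section 2: Pruning during training.**

   (a) Theorem 2.1: SGD with gradual magnitude pruning simulates multiplicative weights over all ReLUs, and has test error $\widetilde O(d/(\gamma_{\rm gl}^2t))$ after $t$ steps. The pruning rate may be a constant. In particular, parities of every even order are learned in polynomially many steps, whereas linear methods over fixed features require complexity exponential in the order (Daniely and Malach, 2020).

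   (b) Proposition 2.2: on 2-sparse parity, pruning can reduce the sample complexity from $\Omega(d)$ to $O(\ln d)$, at polynomial width.

2. **Section 3: Pruning with rewinding.**

   (a) Theorem 3.1: IMP finds a ticket of polynomial size with margin $\gamma_{\rm gl}-\epsilon$. Its test error is $\widetilde O(1/(\gamma_{\rm gl}^2n))$, both before and throughout retraining.

   (b) Lemma 3.2: although each round forgets all earlier training, the *mask* approximately minimizes a convex free energy. This takes the place of the dual convergence assumption of Chizat and Bach (2020).

In both theorems the inner weights are free to rotate, and their rotation during selection is proved to be small. The corresponding question for unpruned GF is not settled here.

Related work and notation occupy the rest of this section, Section 4 lists open problems, and the appendices contain all proofs.

### 1.1 Further related work

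**Margin maximization.** GF on homogeneous networks eventually increases a smoothed margin (Lyu and Li, 2020). Global guarantees use injected noise (Wei et al., 2019), infinite width with convergence assumptions (Chizat and Bach, 2020), or frozen directions (Telgarsky, 2022). For 2-sparse parity under the uniform distribution, Glasgow (2024) shows that minibatch SGD succeeds with $d\,\mathrm{polylog}(d)$ samples. The bounds in Table 1 hold for every marginal.

| Reference | Algorithm | Width | Samples | Steps |
|---|---|---|---|---|
| Chizat and Bach (2020) | Wasserstein flow, assuming convergence | $\infty$ | $\widetilde O(d/\epsilon)$ | $\infty$ |
| Telgarsky (2022) | GF, frozen directions | $d^{O(d)}$ | $\widetilde O(d/\epsilon)$ | $\infty$ |
| Theorem 3.1 | IMP | $e^{\rm poly}$ | $\widetilde O(d/\epsilon)$ | poly |
| Proposition 2.2 | SGD, both layers pruned | $d^{O(1/\epsilon^2)}$ | $O(\ln(d)/\epsilon)$ | $O(\ln(d)/\epsilon)$ |

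*Table 1: Cost of test error $\epsilon$ on 2-sparse parity. Here "poly" means polynomial in $d$ and $\ln(1/\epsilon)$.*

**Pruning.** Alternating training with magnitude pruning follows Han et al. (2015) and Zhu and Gupta (2017). Much of the theory concerns the *existence* of good subnetworks (Malach et al., 2020; Ferré et al., 2026), or training once a good mask is given (Zhang et al., 2021). Two algorithmic works are closest. Elesedy et al. (2020) analyze IMP for linear regression under conditions on the design. Ye et al. (2020) obtain global guarantees for greedy *forward* selection of nodes, and give counterexamples for greedy backward elimination. Other sparsifying algorithms are analyzed for planted models by Vural and Erdogdu (2024) and Fridovich-Keil and Pilanci (2025). The use of width and sparse initialization to save samples on parities is due to Edelman et al. (2023).

**Techniques.** The potential in Section 2 is the usual one for multiplicative weights (Littlestone, 1988; Freund and Schapire, 1999). Random magnitudes act like the perturbations of Kalai and Vempala (2005), and realizing exponential weights by nested sets recalls the shrinking dartboard of Geulen et al. (2010). The free energy in Section 3, and the comparison with a Gibbs measure, come from mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022).

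### 1.2 Notation

**Architecture and initialization.** A network on nodes $S\subseteq[m]$ has weights $W=(a,V)=(a_j,v_j)_{j\in S}$ and computes
$$F(x;W)=\sum_{j\in S}a_j\sigma(v_j^\top x),\qquad \sigma(z)=\max\{0,z\}.$$
Write $p_i(W)=y_iF(x_i;W)$, where $y_i\in\{\pm1\}$. Gradients $\hat\partial$ use a fixed value $\sigma'(0)\in[0,1]$. Unmarked norms are Euclidean or Frobenius, and $O(\cdot)$ hides only universal constants.

Initially $a_j\sim\mathcal N(0,1/m)$, and the $v_j$ are iid and independent of $a$. It is always assumed that $|v_j^\top x|\le1$ at initialization and that $\|x\|^2\le d$. There are two main examples.

- *Spherical initialization:* $v_j$ is uniform on the unit sphere, and $\|x\|\le1$.
- *$k$-sparse initialization:* $v_j$ keeps the $k$ entries of largest magnitude of a standard Gaussian vector and is scaled to $\|v_j\|_1=1$, and $x\in\{\pm1\}^d$.

The *type* of node $j$ is the initial value of $\theta_j=(\operatorname{sgn}a_j,v_j)$, and $\pi$ denotes its law. For $\theta=(s,v)$, set $h_{x,y}(\theta)=ys\,\sigma(v^\top x)\in[-1,1]$ and $h_i=h_{x_i,y_i}$.

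**Pruning.** To *prune to $k$ nodes* is to keep the $k$ nodes with largest current $|a_j|$, breaking ties arbitrarily. Deleted nodes never return.

**Margin assumptions.** For data in the unit ball, let
$$\gamma_{\rm gl}=\max_\nu\min_{(x,y)}\int h_{x,y}\,d\nu,\qquad \gamma(W)=\frac{\min_ip_i(W)}{\|a\|\,\|V\|},$$
where $\nu$ ranges over probability measures on $\{\pm1\}\times\mathbb S^{d-1}$, and $(x,y)$ ranges over the sample or over the support of the distribution. By Cauchy–Schwarz, no network has $\gamma(W)$ larger than the $\gamma_{\rm gl}$ of the sample. The following assumption also records how rare the good features are.

**Assumption 1.1.** There are $\gamma>0$, $K\ge1$, and a probability measure $\nu$ with $\mathrm{KL}(\nu\|\pi)\le K$, such that $\int h_{x,y}\,d\nu\ge\gamma$ for almost every example $(x,y)$.

**Proposition 1.2.**

1. With spherical initialization and any $\alpha\in(0,\gamma_{\rm gl})$, Assumption 1.1 holds with $\gamma=\gamma_{\rm gl}-\alpha$ and $K=1+d\ln(3/\alpha)$.
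2. Suppose the label is the parity of $k$ fixed coordinates, with $k\ge2$ even and an arbitrary marginal. On $\{\pm1/\sqrt d\}^d$, one has $\gamma_{\rm gl}\ge1/(3k\sqrt d)$. On $\{\pm1\}^d$ with $k$-sparse initialization, Assumption 1.1 holds with $\gamma=1/(6k^{3/2})$ and $K=O(k\ln d)$.

## 2 Pruning during training

Fix a rate $\kappa$, and let $m_r=\lceil m^{3/4}e^{-\kappa r}\rceil$. The network $W_0$ is the initialization pruned to $m_0$ nodes. Given a fresh example $(x_r,y_r)$ and the logistic loss $\ell(z)=\ln(1+e^{-z})$, the next iterate is
$$W_{r+1}=\Big(W_r-\eta\,\hat\partial\ell(p_r(W_r))\Big)\ \text{pruned to } m_{r+1}\text{ nodes}.$$

**Theorem 2.1.** There is a universal constant $C$ with the following property. Suppose Assumption 1.1 holds, let $t\ge1$ and $\delta\in(0,1/3)$ be given, and suppose
$$\kappa\in[\gamma,1],\qquad \ln m\ge C\Big(\frac{(\kappa t)^2}{K}+\ln\frac d\delta\Big),\qquad \eta=\frac{\gamma}{8\sqrt{m\ln m}}.$$
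Then, with probability at least $1-3\delta$,
$$\frac1t\sum_{r<t}\Pr\big[yF(x;W_r)\le0\big]\le\frac{384K}{\gamma^2t}+\frac{4\ln(1/\delta)}t.$$

With spherical initialization, the first term is $O(d\ln(6/\gamma_{\rm gl})/(\gamma_{\rm gl}^2t))$. This has the form of the SGD bound of Telgarsky (2022), with the global margin replacing the kernel margin at the cost of the factor $K$. The proof also bounds the number of mistakes by $192K/\gamma^2$ on any sequence with margin $\gamma$ under $\nu$ that is fixed before initialization.

The proof uses only that a node's output is bounded by $1$ at initialization and is $\sqrt d$-Lipschitz in $v$. It therefore applies to any bounded, $L$-Lipschitz node, such as an entire deep branch, with $L^2\ge1$ in place of $d$ in the width condition.

With sparse initialization, $K$ is logarithmic in $d$, which gives a separation from dense training.

**Proposition 2.2.** Consider 2-sparse parity on $\{\pm1\}^d$, with $\delta$ a fixed constant.

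1. For every marginal, SGD with pruning and 2-sparse initialization reaches average test error $\epsilon$ with $O(\ln(d)/\epsilon)$ examples and width $d^{O(1/\epsilon^2)}$.
2. If $d$ is a power of two, there is a marginal on which unpruned GD and SGD with Gaussian or spherical inner weights have expected test error at least $1/2-n/d$ from $n$ examples. This holds for every width, step size, and number of steps.

The randomness of the magnitudes is essential. Suppose instead that $a_j=\pm1/\sqrt m$ and that ties are broken at random. Take $d=\kappa=1$, with $x$ uniform on $\{\pm1\}$ and $y=1$. Each of the four types holds about a quarter of the nodes. If the first two examples are both $+1$, then only the type $(+1,+1)$ survives, and the error is $1/2$ forever.

The proof of Theorem 2.1 is in Appendix B and has three parts.

1. *The survivors lie above a barrier.* In suitable units, the initial magnitudes $\xi_j$ have tail nearly proportional to $e^{-u}$, and training adds $G_r(\theta_j)$, a weighted sum of the past $h_i$. If $u_i$ is the cutoff at time $i$, the survivors are essentially the nodes with $\xi_j\ge U_r(\theta_j)$, where $U_r=\max_{i\le r}(u_i-G_i)$. Their types have density roughly proportional to $e^{-U_r}$.

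2. *Old cutoffs never matter.* Deleting a constant fraction of the nodes raises the cutoff by more than one step can change any magnitude. Hence $U_r=u_r-G_r$, and the density is roughly proportional to $e^{G_r}$, as if deleted nodes could return.

3. *A relative entropy potential.* Whenever the logistic derivative is not negligible, the survivors have normalized output at most about $\gamma/4$ on the current example, while $\nu$ has at least $\gamma$. The relative entropy between $\nu$ and the survivors then falls, and it starts at no more than $K$.

## 3 Pruning with rewinding

The network of Section 2 remains large, and its weights accumulate the whole training history. IMP carries only the mask from one round to the next. Here it is applied to nodes, with parameters $(A,\kappa,N,t)$.

Let $\tau$ satisfy $\Pr[|\mathcal N(0,1)|>\tau]=N/m$, and set $\bar a=\tau/\sqrt m$, which is the typical size of the $N$ largest outer weights. Let $R=\lfloor\ln(m/N)/\kappa\rfloor$ and $S_0=[m]$. Round $r=0,\dots,R-1$ is as follows.

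1. **Rewind** the nodes of $S_r$ to their initial weights.
2. **Train** both layers for $t$ steps of
$$W\leftarrow W+\eta\sum_iq_i\,\hat\partial p_i(W),\qquad q_i=\frac{e^{-c_rp_i(W)}}{\sum_le^{-c_rp_l(W)}},\qquad c_r=\frac A{\bar a|S_r|},\qquad \eta=\frac A{t\tau\sqrt m}.$$
3. **Prune** to $\lceil Ne^{\kappa(R-r-1)}\rceil$ nodes, which form $S_{r+1}$.

The *ticket* $W^\star$ consists of the $N$ nodes of $S_R$ with their initial weights. Step 2 is gradient descent on the exponential loss of the logits $c_rF$, with step size normalized by the current risk. The factor $1/|S_r|$ averages over the survivors, as in Ye et al. (2020).

**Theorem 3.1.** There is a universal constant $C$ with the following property. Let $n$ examples in the unit ball have global margin $\gamma_{\rm gl}$, let $\epsilon\in(0,\gamma_{\rm gl})$ and $\delta\in(0,1/3)$, and set
$$A=\Big\lceil\frac C\epsilon\Big(d\ln\frac2\epsilon+\ln\frac n\delta\Big)\Big\rceil,\qquad \kappa=A^{-19},\qquad N=A^{112}.$$
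Run IMP from spherical initialization, with any $t\ge1$ and any width satisfying $\ln(m/N)\ge A^{41}$. With probability at least $1-2\delta$, the following hold.

1. The untrained ticket satisfies $\gamma(W^\star)\ge\gamma_{\rm gl}-\epsilon$.
2. Every GF curve $(W_s)_{s\ge0}$ for $\sum_ie^{-c_Rp_i(W)}$ started at $W^\star$ satisfies $\gamma(W_s)\ge\gamma_{\rm gl}-\epsilon$ for all $s$.

Consequently, if the examples are iid from a distribution with global margin $\gamma_{\rm gl}$ and $\epsilon=\gamma_{\rm gl}/2$, then with probability at least $1-3\delta$,
$$\Pr[yF(x;W_s)\le0]=O\Big(\frac{\ln(n)^3}{n\gamma_{\rm gl}^2}+\frac{\ln(1/\delta)}n\Big)\qquad\forall s\ge0.$$

Thus the ticket's margin is within $\epsilon$ of anything the dense network could attain under any training method. Its size does not depend on $m$, and at the smallest permitted width the number of rounds is polynomial in $A$. The exponents are large and have not been optimized. Each round moves the weights very little, so the ticket's quality comes entirely from the mask.

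Exponential width is necessary for the first conclusion. A single unit example $x$ has $\gamma_{\rm gl}=1$, and a subnetwork with margin $1/2$ needs a node with $v_j^\top x\ge1/2$. Such a node exists with probability at most $me^{-d/8}$.

The proof again describes the survivors by a barrier. For a probability measure $\mu$ on types, define the smoothed margin, its gradient, and the free energy:
$$\Gamma(\mu)=-\frac1A\ln\sum_ie^{-A\int h_id\mu},\qquad g[\mu]=\frac{\sum_ih_i\,e^{-A\int h_id\mu}}{\sum_ie^{-A\int h_id\mu}},\qquad \Phi(\mu)=\mathrm{KL}(\mu\|\pi)-A\,\Gamma(\mu).$$
Because of rewinding, the barrier is now a maximum of individual gradients, and old cutoffs do matter. The multiplicative weights argument is replaced by the following lemma, where $\operatorname{osc}U=\sup U-\inf U$.

**Lemma 3.2.** Let $A$ be an integer exceeding a universal constant, let $\kappa=A^{-19}$, and let $R'=11A^9/\kappa$. Suppose $\operatorname{osc}U_0\le2A$ and
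$$U_{r+1}=\max\{U_r,\ u_r-Ag_r\},\qquad Z_r=\int e^{-U_r}d\pi,\qquad d\mu_r=e^{-U_r}d\pi/Z_r,$$
where the scalars $u_r$ and the functions $g_r$ satisfy, for $r<R'$,
$$\|g_r\|_\infty\le1,\qquad \|g_r-g[\mu_r]\|_\infty\le A\kappa,\qquad \ln(Z_r/Z_{r+1})\in[\kappa/2,2\kappa].$$
Then $\Phi(\mu_{R'})\le\inf_\nu\Phi(\nu)+3$.

The reason is that pruning removes mass only where the first variation of $\Phi$ is nearly maximal, so $\Phi$ nearly decreases. Since $\Phi$ is bounded along the sequence, it barely changes over some long window, and strong convexity forces the $g_r$ to be almost constant there. The window is long enough to erase all earlier cutoffs. At its end, therefore, $\mu_r$ is nearly proportional to $e^{Ag[\mu_r]}\pi$, which is the optimality condition for $\Phi$.

## 4 Concluding remarks and open problems

This work shows that magnitude pruning selects globally good features while the weights remain near initialization. Several questions remain.

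Theorem 3.1 uses short rounds and a small pruning rate. Does it survive if each round trains to convergence, or removes 20% of the nodes?

Theorem 2.1 begins with a large cut, which keeps the slope of the Gaussian tail nearly constant. What is the correct rate without this cut?

Selection here is among whole nodes. Can pruning individual inner weights throughout training build features that are absent at initialization, and thereby reduce the width for general data?

## References

- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
- D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
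- B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- B. Elesedy, V. Kanade, and Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.
- D. Ferré, F. Giroire, F. Mallmann-Trenn, and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
- J. Frankle and M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. *ICLR*, 2019.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
- S. Fridovich-Keil and M. Pilanci. A recovery guarantee for sparse neural networks. arXiv:2509.20323, 2025.
- S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
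- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. *ICLR*, 2024.
- S. Han, J. Pool, J. Tran, and W. Dally. Learning both weights and connections for efficient neural networks. *NeurIPS*, 2015.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
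- M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
- N. M. Vural and M. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658, 2024.
- M. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. *ALT*, 2021.
- C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
- M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, and Q. Liu. Good subnetworks provably exist: pruning via greedy forward selection. *ICML*, 2020.
- S. Zhang, M. Wang, S. Liu, P.-Y. Chen, and J. Xiong. Why lottery ticket wins? arXiv:2110.05667, 2021.
- H. Zhou, J. Lan, R. Liu, and J. Yosinski. Deconstructing lottery tickets: zeros, signs, and the supermask. *NeurIPS*, 2019.
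- M. Zhu and S. Gupta. To prune, or not to prune. arXiv:1710.01878, 2017.

## A Technical preliminaries

### A.1 Margin estimates

*Proof of Proposition 1.2.* **Part 1.** The sphere is covered by at most $(3/\alpha)^d$ caps of Euclidean radius $\alpha$, so each such cap has measure at least $(\alpha/3)^d$. Draw $(s,v)$ from a measure attaining $\gamma_{\rm gl}$, and replace $v$ by a uniform point of the cap around it. The resulting law $\nu$ has $d\nu/d\pi\le2(3/\alpha)^d$, and each $h_{x,y}$ changes by at most $\alpha$.

**Part 2.** Let $w$ be uniform on $\{\pm1\}^k$, placed on the relevant coordinates, and let $s=(-1)^{k/2-1}\prod_lw_l$. For even integers $z$,
$$\tfrac14\big(\sigma(z+2)-2\sigma(z)+\sigma(z-2)\big)=\tfrac12\mathbf 1[z=0].$$
For any $x\in\{\pm1\}^d$, substituting $w_lx_l$ for $w_l$ and averaging first over two coordinates gives
$$\mathbb E\big[ys\,\sigma(w^\top x)\big]=\frac12\binom{k-2}{k/2-1}2^{-(k-2)}\ge\frac1{3\sqrt k}.$$
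Scaling $w$ and $x$ to unit norm proves the first claim.

For the second, let $\alpha=1/(6k^{3/2})$, and let $u\ge2/3$ satisfy $\Pr[|\mathcal N(0,1)|>u]=1/d$. Since the Gaussian hazard rate beyond $u$ is at least $u$, a Gaussian has magnitude in $(u,(1+\alpha)u]$ with probability at least $(1-e^{-\alpha u^2})/d\ge\alpha/(4d)$.

Consider the event that the outer sign is $s$, the relevant entries have signs $w$ and magnitudes in this interval, and all other entries have magnitude at most $u$. Its probability is at least $\frac18(\alpha/(8d))^k$, and on it $\|v-w/k\|_1\le\alpha$. Let $\nu$ be the average over $w$ of the law of the type given this event. Then $d\nu/d\pi\le8(8d/\alpha)^k$, and the margin is at least $1/(3k^{3/2})-\alpha=\alpha$. ∎

### A.2 Gaussian tails

Let $\psi(z)=-\ln\Pr[|\mathcal N(0,1)|>z]$. Given $N$ with $\ln(m/N)\ge4$, define $\tau$ by $\psi(\tau)=\ln(m/N)$, so that
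$$\ln(m/N)\le\tau^2\le2\ln(m/N).$$
Set $\bar a=\tau/\sqrt m$. The *score* of a node with outer weight $a$ is $\tau^2(|a|/\bar a-1)$, and $\xi_j$ denotes the initial score of node $j$. Pruning by magnitude is the same as pruning by score. The score $\xi_j$ is independent of $\theta_j$, and for $u\ge-\tau^2$,
$$m\Pr[\xi_j>u]=Ne^{-T(u)},\qquad T(u):=\psi(\tau+u/\tau)-\psi(\tau).$$

**Lemma A.1.** If $1\le\omega\le\tau^2/12$ and $|u|\le\omega$, then $|T'(u)-1|\le\rho:=3\omega/\tau^2\le1/4$.

*Proof.* The Mills ratio bounds give $z\le\psi'(z)\le z+1/z$. Hence $T'(u)-1$ lies between $u/\tau^2$ and $u/\tau^2+1/(\tau^2+u)$. ∎

Fix such an $\omega$, and fix $\zeta\in(0,1/4]$. A function $U$ on types *describes* a set $S\subseteq[m]$ if
$$\{j:\xi_j>U(\theta_j)+\zeta\}\subseteq S\subseteq\{j:\xi_j\ge U(\theta_j)-\zeta\}.$$
Let $M(U)=N\int e^{-T(U)}d\pi$, and let $\mu_U$ be the probability measure proportional to $e^{-T(U)}\pi$.

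**Lemma A.2.** Fix $n$ examples and a family $\mathcal U$ of measurable functions with $|U|\le\omega-1$, neither depending on the initialization. Suppose $\mathcal U$ has a $\zeta$-cover of size $J$ in the uniform norm, and set $N_0=\zeta^{-2}\ln(6nJ/\delta)$. With probability at least $1-\delta$, for every $U\in\mathcal U$, every $S$ it describes, and every $h\in\{1,h_1,\dots,h_n\}$,
$$\Big|\sum_{j\in S}h(\theta_j)-M(U)\int h\,d\mu_U\Big|=O\big(\zeta(M(U)+N_0)\big).$$
In particular, if $|S|\ge N_0$ and $\zeta$ is below a universal constant, then $|S|=(1+O(\zeta))M(U)$, and the average of each $h_i$ over $S$ is $\int h_i\,d\mu_U+O(\zeta)$.

*Proof.* Let $U'$ be the cover element for $U$, and put $S^\pm=\{j:\xi_j>U'(\theta_j)\mp2\zeta\}$. Almost surely no score lies on these finitely many boundaries, so $S^-\subseteq S\subseteq S^+$.

By Lemma A.1, $\mathbb E|S^\pm|=(1+O(\zeta))M(U)$ and $\mathbb E\sum_{j\in S^-}h(\theta_j)=M(U)(\int h\,d\mu_U+O(\zeta))$. Each of these sums has independent terms bounded by $1$ and total variance at most $3M(U)$. There are at most $3nJ$ of them. Bernstein's inequality and a union bound therefore bound all their deviations by
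$$O\Big(\zeta\sqrt{M(U)N_0}+\zeta^2N_0\Big)=O\big(\zeta(M(U)+N_0)\big).$$
Finally, the sums over $S$ and $S^-$ differ by at most $|S^+|-|S^-|$. ∎

## B Proofs for Section 2

*Proof of Theorem 2.1.* Condition on the examples, and let $\lambda_r=|\ell'(p_r(W_r))|\in[0,1]$. The main claim is that, with probability at least $1-2\delta$,
$$\sum_{r<t}\lambda_r\le96K/\gamma^2.\tag{B.1}$$
Assume $t\ge96K/\gamma^2$, since otherwise (B.1) is trivial. Use Section A.2 with
$$N=m^{3/4},\qquad P=\kappa t,\qquad\omega=6P,\qquad\zeta=c/t,\qquad b=\eta\tau\sqrt m,$$
where $c$ is a small universal constant, and $C$ is then chosen large. Since $\frac14\ln m\le\tau^2\le\frac12\ln m$, the hypotheses give
$$\frac{96K}\gamma\le P\le t\le\frac{\ln m}C,\qquad\frac\gamma{16}\le b\le\frac\gamma{11},\qquad\rho\le\min\Big\{\frac\gamma{100},\frac K{6P}\Big\}.\tag{B.2}$$
They also give $d/\delta\le m^{1/C}$, and $m_r\ge m^{2/3}$ for $r\le t$.

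**Step 1: the features barely move.** With probability at least $1-\delta$, all initial outer weights have magnitude at most $2\sqrt{\ln(m)/m}$. Induction over the steps then shows that each preactivation is at most $2$ in magnitude, that
$$|a_j|\le2\sqrt{\ln(m)/m}+2\eta t\le3\sqrt{\ln(m)/m}\le6\bar a,$$
and that each preactivation has moved by at most $\eta t\cdot3\sqrt{\ln(m)/m}\cdot d\le td/m\le\zeta/(6t)$.

Define $G_r=b\sum_{i<r}\lambda_ih_i$, so that $|G_r|\le P/11$. Scores move by at most $2bt\le P$ in total, and a zero weight has score $-\tau^2$. Hence a node with $\xi_j\ge-1$ never changes sign. If it takes part in the first $r$ steps, its score afterwards is within $\zeta$ of $\xi_j+G_r(\theta_j)$.

**Step 2: the barrier.** Let $\mathcal U$ consist of all functions with values in $[-1,5P]$ of the form $\max_{i\le r}(u_i-b\sum_{l<i}\lambda'_lh_l)$, with $r\le t$, $u_i\in\mathbb R$, and $\lambda'\in[0,1]^t$. This includes the constants in that range. The $u_i$ can be clipped to $[-\omega,\omega]$ without changing the function, so rounding the parameters gives a cover with $\ln J=O(t\ln(t/\zeta))$. Thus $N_0\le\sqrt m$. Assume the event of Lemma A.2.

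Applied to the constants $-1$ and $4P$, that lemma gives
$$\#\{j:\xi_j>-1\}>m_0,\qquad\#\{j:\xi_j>4P\}\le2Ne^{-3P}+N_0\le3e^{-2P}m_t.\tag{B.3}$$
Let $S_r$ be the nodes of $W_r$, let $u_r$ be their smallest score in $W_r$, and set $U_r=\max_{i\le r}(u_i-G_i)$. By (B.3), $u_0\ge-1$, so Step 1 applies to all of $S_0$. A surviving node has met every cutoff, and a node that strictly exceeds every cutoff survives. Therefore $U_r$ describes $S_r$.

Moreover $U_r\ge-1$ and $\operatorname{osc}U_r\le2P/11$, while (B.3) forces $\inf U_r\le4P+\zeta$. So $U_r\in\mathcal U$. Write $\mu_r=\mu_{U_r}$, and note that $\mu_0=\pi$. Lemma A.2 and $\zeta\le c\kappa$ give
$$\ln\frac{M(U_r)}{M(U_{r+1})}=\kappa+O(\zeta)\in[\kappa/2,3\kappa/2].\tag{B.4}$$

Survivors with $\xi_j\le4P$ have $\big||a_j|/\bar a-1\big|\le\rho$. The others form at most a fraction $3e^{-2P}$ of $S_r$ and have $|a_j|\le6\bar a$. Together with Step 1 and Lemma A.2, this yields
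$$\Big|\frac{p_r(W_r)}{\bar am_r}-\int h_r\,d\mu_r\Big|\le\rho+18e^{-2P}+O(\zeta)\le\frac\gamma4.\tag{B.5}$$

**Step 3: the update is multiplicative.** The claim is that $U_r=u_r-G_r$ for all $r$. This holds for $r=0$. If it holds for $r$, then with $\Delta_r=u_{r+1}-u_r$,
$$U_{r+1}-U_r=\max\{0,\Delta_r-b\lambda_rh_r\}.$$
If $\Delta_r<b$, this increment is at most $2b$, so the left side of (B.4) is at most $\frac54\cdot2b<\kappa/2$, a contradiction. Hence $\Delta_r\ge b$, and the claim follows for $r+1$.

The upper bound in (B.4) now gives $\frac34(\Delta_r-b)\le\frac32\kappa$, so $0\le U_{r+1}-U_r\le3\kappa$. By Lemma A.1, $T(U_{r+1})-T(U_r)$ is within $3\rho\kappa$ of $\Delta_r-b\lambda_rh_r$. Normalizing and applying Hoeffding's lemma,
$$\ln\frac{d\mu_{r+1}}{d\mu_r}\ge b\lambda_rh_r-\ln\int e^{b\lambda_rh_r}d\mu_r-6\rho\kappa\ge b\lambda_r\Big(h_r-\int h_r\,d\mu_r-\frac b2\Big)-6\rho\kappa.\tag{B.6}$$

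**Step 4: the potential.** Since $z|\ell'(z)|\le1$ for all $z$, and $\bar am_r\ge m^{1/6}\ge t$, (B.5) implies
$$\lambda_r\int h_r\,d\mu_r\le\frac{\lambda_r\gamma}4+\frac1t.$$
Integrating (B.6) against $\nu$ and summing over $r$,
$$K\ge\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\|\mu_t)\ge\frac{b\gamma}2\sum_{r<t}\lambda_r-b-6\rho P.$$
By (B.2), it follows that $\sum_r\lambda_r\le6K/(b\gamma)\le96K/\gamma^2$, which is (B.1).

**Step 5: test error.** Remove the conditioning on the examples, and let $\bar\lambda_r$ be the expectation of $\lambda_r$ given the initialization and the earlier examples. As $e^{-\lambda}\le1-\lambda/2$ on $[0,1]$, the process $\exp\sum_{i<r}(\bar\lambda_i/2-\lambda_i)$ is a supermartingale. By Markov's inequality, $\sum_r\bar\lambda_r\le2\sum_r\lambda_r+2\ln(1/\delta)$ with probability at least $1-\delta$. The test error of $W_r$ is at most $2\bar\lambda_r$, which completes the proof. ∎

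*Proof of Proposition 2.2.* The first part is Theorem 2.1 with Proposition 1.2, taking $\kappa=\gamma$ and $t=\Theta(\ln(d)/\epsilon)$.

The second part is the rotation invariance argument of Ng (2004) and Warmuth et al. (2021). Let $x$ be uniform on the rows of a Hadamard matrix. Its columns are orthogonal, so half the rows have each label. Condition on the sample, and form at least $d/2-n$ disjoint pairs of unseen rows with opposite labels.

For each pair, some orthogonal map swaps its two rows and fixes all the others. Applying this map to the inner weights preserves the law of the initialization and commutes with every update. The two predictions thus have the same law, so the pair contributes at least one error in expectation. Dividing by $d$ gives the bound. ∎

## C Proofs for Section 3

*Proof of Lemma 3.2.* The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so
$$\|g[\mu]-g[\mu']\|_\infty\le A\max_i\Big|\int h_i\,d(\mu-\mu')\Big|\le A\|\mu-\mu'\|_1.\tag{C.1}$$
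Define
$$f_r=\ln\frac{d\mu_r}{d\pi}-Ag[\mu_r],\qquad D_r=\sup f_r-\int f_r\,d\mu_r\ge0.$$
Since $\Gamma$ is concave with gradient $g[\cdot]$, every probability measure $\mu$ satisfies
$$\Phi(\mu)\ge\Phi(\mu_r)+\int f_r\,d(\mu-\mu_r)+\mathrm{KL}(\mu\|\mu_r).\tag{C.2}$$
A maximum of functions with oscillation at most $2A$ has oscillation at most $2A$. Hence
$$|U_r+\ln Z_r|\le2A.\tag{C.3}$$
In particular $\mathrm{KL}(\mu_r\|\pi)\in[0,2A]$. As $\Gamma$ takes values in an interval of length $2$, all $\Phi(\mu_r)$ lie in an interval of length $4A$.

**Step 1: descent.** Let $\alpha_r=1-Z_{r+1}/Z_r\in[\kappa/4,2\kappa]$. Then
$$\mu_r=(1-\alpha_r)\mu_{r+1}+\alpha_r\chi_r,$$
where $\chi_r$ is the probability measure proportional to $(e^{-U_r}-e^{-U_{r+1}})\pi$. Thus $\|\mu_r-\mu_{r+1}\|_1\le4\kappa$, and (C.1) gives $A\|g_r-g[\mu_{r+1}]\|_\infty\le5A^2\kappa$.

The function $-U_{r+1}-Ag_r$ is at most $-u_r$ everywhere, with equality wherever $U_{r+1}>U_r$. Therefore $f_{r+1}\ge\sup f_{r+1}-10A^2\kappa$ holds $\chi_r$-almost everywhere. Applying (C.2) at index $r+1$ with $\mu=\mu_r$,
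$$\Phi(\mu_r)-\Phi(\mu_{r+1})\ge\alpha_r\int f_{r+1}\,d(\chi_r-\mu_{r+1})\ge\frac\kappa4D_{r+1}-20A^2\kappa^2.$$
The error terms sum to $220A^{-8}\le A^{-7}$. Consequently,
$$\Phi(\mu_{r'})\le\Phi(\mu_r)+A^{-7}\quad(r\le r'),\qquad\qquad\kappa\sum_{r=1}^{R'}D_r\le20A.\tag{C.4}$$

**Step 2: a window with stable gradients.** Split $\{1,\dots,R'\}$ into $A^8$ consecutive windows, each made of $w=11A$ blocks of $1/\kappa$ indices. By (C.4), some window has $\kappa\sum D_r\le20A^{-7}$. Each of its blocks therefore contains an index with $D_r\le20A^{-7}$. Call these indices $r_1<\dots<r_w$.

If $r_k\le r\le r_{k+1}$, then $U_r\ge U_{r_k}$ and $Z_{r_k}/Z_r\le e^4$, so $\mu_r\le e^4\mu_{r_k}$. Hence
$$\int f_{r_k}\,d(\mu_{r_k}-\mu_r)\le\int(\sup f_{r_k}-f_{r_k})\,d\mu_r\le e^4D_{r_k}.$$
Now (C.2) and (C.4) give $\mathrm{KL}(\mu_r\|\mu_{r_k})=O(A^{-7})$. By Pinsker's inequality and the triangle inequality, $\|\mu_r-\mu_{r_w}\|_1=O(A^{-5/2})$ for all $r\in[r_1,r_w]$. By (C.1),
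$$\|g_r-g[\mu_{r_w}]\|_\infty\le A\kappa+O(A^{-3/2})\le1/A\qquad(r_1\le r<r_w).\tag{C.5}$$

**Step 3: earlier cutoffs are erased.** Since $\ln(Z_{r_1}/Z_{r_w})\ge(w-2)/2>4A$, (C.3) shows that $U_{r_w}>U_{r_1}$ everywhere. Therefore
$$U_{r_w}=\max_{r_1\le r<r_w}(u_r-Ag_r).$$
By (C.5), this is within $1$ of $\max_{r_1\le r<r_w}u_r-Ag[\mu_{r_w}]$, so $\operatorname{osc}f_{r_w}\le2$. Then (C.2) gives $\Phi(\mu_{r_w})\le\Phi(\nu)+2$ for every $\nu$, and (C.4) carries the bound to $\mu_{R'}$. ∎

*Proof of Theorem 3.1.* Use Section A.2 with the given $N$, and set
$$E=11A^9,\qquad\omega=A^{10},\qquad\zeta=A^{-20}.$$
Since $\tau^2\ge A^{41}$, Lemma A.1 gives $|T(u)-u|\le\zeta$ for $|u|\le\omega$. Except with probability $Ne^{1-\omega}\le\delta$, all initial scores are at most $\omega$. Assume this, so that all $|a_j|\le2\bar a$ initially.

**Step 1: one round of training.** In every round, induction over the $t$ steps gives $\|v_j\|\le2$ and $|a_j|\le3\bar a$. Each $v_j$ moves by at most $3\bar a\eta t=3A/m$, and each score moves by at most $2A$.

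Let $g_r$ be the average of $\sum_iq_ih_i$ over the steps of round $r$. A node with $\xi_j\ge-\omega$ does not change sign, so its trained score is within $3A^2/m\le\zeta$ of $\xi_j+Ag_r(\theta_j)$.

**Step 2: uniform sampling.** Let $\mathcal U$ consist of the functions bounded by $\omega-1$ which are either constant, or a maximum of at most $2E/\kappa=22A^{28}$ functions $u-Ag$ with $g\in\operatorname{conv}\{h_1,\dots,h_n\}$. Only offsets $u\in[-\omega,\omega]$ with an additional slack of $A$ can attain such a maximum.

The convex hull is covered by Maurey's sampling argument. If $g=\sum_iq_ih_i$ and $\hat g$ averages $k$ of the $h_i$ drawn independently from $q$, then symmetrization and contraction give $\mathbb E\|g-\hat g\|_\infty\le4/\sqrt k$. With $k=64A^{42}$, the at most $n^k$ such averages form a $\zeta/(2A)$-cover. Rounding the offsets gives a $\zeta$-cover of $\mathcal U$ with $\ln J=O(A^{71})$, because $\ln n\le A$. So $N_0=O(A^{111})\le N$. Assume the event of Lemma A.2.

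**Step 3: only the last rounds matter.** Let $u_r$ be the smallest trained score kept in round $r$. Set $\bar u_r=\max_{i<r}u_i$ and $s_r=\kappa(R-r)$, so that $|S_r|=\lceil Ne^{s_r}\rceil$ for $r\ge1$. By Step 1,
$$\{j:\xi_j>\bar u_r+2A\}\subseteq S_r\subseteq\{j:\xi_j\ge\bar u_r-2A\}.\tag{C.6}$$
If $s_r\le2E$, Lemma A.2 shows that more than $|S_r|$ initial scores exceed $-s_r-1$, and that fewer than $|S_r|$ are at least $-s_r+1$. With (C.6), this gives
$$|\bar u_r+s_r|\le3A.\tag{C.7}$$

Let $r_*=R-2E/\kappa\ge1$ and $r_0=R-E/\kappa$. For $r_0\le r\le R$, define
$$U_r=\max_{r_*\le i<r}(u_i-Ag_i).$$
By (C.7), $\bar u_r>\bar u_{r_*}$, so $|U_r-\bar u_r|\le A$. Thus $U_r$ has oscillation at most $2A$, takes values in $[-E-4A,4A]$, and belongs to $\mathcal U$.

This function describes $S_r$. Indeed, if $\xi_j>U_r(\theta_j)+\zeta$, then $\xi_j>\bar u_{r_*}+2A$, so $j\in S_{r_*}$ by (C.6). By Step 1, the node then clears each later cutoff up to round $r$. Conversely, any $j\in S_r$ has $\xi_j\ge-\omega$ by (C.6) and (C.7), so Step 1 gives $\xi_j\ge U_r(\theta_j)-\zeta$.

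**Step 4: the margin of the ticket.** Define $Z_r$ and $\mu_r$ from $U_r$ as in Lemma 3.2. Lemma A.2 and $|T(u)-u|\le\zeta$ give $|S_r|=(1+O(\zeta))NZ_r$, and hence
$$\ln(Z_r/Z_{r+1})=\kappa+O(\zeta)\in[\kappa/2,2\kappa].$$
For $r\ge r_0$, all surviving outer weights satisfy $|a_j|=(1+O(\zeta))\bar a$. So throughout round $r$, and for the ticket when $r=R$,
$$\frac{p_i(W)}{\bar a|S_r|}=\int h_i\,d\mu_r+O(\zeta)\qquad\forall i.\tag{C.8}$$
The Lipschitz property of softmax then gives $\|g_r-g[\mu_r]\|_\infty=O(A\zeta)\le A\kappa$. Lemma 3.2 therefore applies to the indices $r_0,\dots,R$.

Take $\nu$ and $K$ from Proposition 1.2 with $\alpha=\epsilon/2$. Since relative entropy is nonnegative,
$$\Gamma(\mu_R)\ge\Gamma(\nu)-\frac{K+3}A\ge\gamma_{\rm gl}-\frac\epsilon2-\frac{K+3+\ln n}A\ge\gamma_{\rm gl}-\frac{3\epsilon}4.$$
Let $\widetilde\gamma(W)=-c_R^{-1}\ln\sum_ie^{-c_Rp_i(W)}$, which is at most $\min_ip_i(W)$. The ticket has $\|a\|\|V\|=(1+O(\zeta))\bar aN$, so (C.8) yields
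$$\gamma(W^\star)\ge\frac{\widetilde\gamma(W^\star)}{\|a\|\|V\|}\ge\Gamma(\mu_R)-O(\zeta)\ge\gamma_{\rm gl}-\epsilon>0.$$

**Step 5: retraining.** This is the layerwise form of the monotonicity argument of Lyu and Li (2020). After a change of time, GF is the Clarke ascent flow of $\widetilde\gamma$. The chain rule for locally Lipschitz definable functions (Davis et al., 2020) gives $\frac d{ds}\widetilde\gamma=\|\dot a\|^2+\|\dot V\|^2$ almost everywhere. Homogeneity in each layer gives
$$\langle a,\dot a\rangle=\langle V,\dot V\rangle=\bar p,\qquad\bar p:=\sum_iq_ip_i\ge\widetilde\gamma>0.$$
By Cauchy–Schwarz,
$$\frac d{ds}\ln\widetilde\gamma\ge\frac{\bar p^2}{\widetilde\gamma}\Big(\frac1{\|a\|^2}+\frac1{\|V\|^2}\Big)\ge\frac d{ds}\ln\big(\|a\|\|V\|\big).$$
So $\widetilde\gamma/(\|a\|\|V\|)$ is nondecreasing, which proves the second conclusion.

**Step 6: test error.** The margin bound of Telgarsky (2022, Section 2.2), derived from Srebro et al. (2010, Theorem 5), states the following. With probability at least $1-\delta$ over the sample, every network of every width with $\gamma(W)>0$ has test error
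$$O\Big(\frac{\ln(n)^3}{n\gamma(W)^2}+\frac{\ln(1/\delta)}n\Big).$$
It is stated there for the smoothed margin divided by $\|W\|^2$. Balancing the layers and scaling $W$ up leaves the classifier unchanged and sends that quantity to $\gamma(W)/2$, which gives the form above. The global margin of the sample is almost surely at least that of the distribution, so the final claim follows. ∎
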